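# Learning a Shared Cluster Hierarchy from Logarithmically Many Source Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-based active transfer learning presupposes a cluster tree that suits every domain. We ask how many source tasks can replace that tree. Tasks are binary labelings of a common pool, drawn independently from an arbitrary unknown distribution, and source tasks are fully labeled. The benchmark is the expected label imputation error of the best of *all* cluster trees, when each task uses its own best pruning with at most $k$ clusters.

We show that $O(\varepsilon^{-2}\log(k/\varepsilon))$ source tasks and $O(k/\varepsilon^2)$ target labels bring the expected error within $\varepsilon$ of this benchmark, whatever the size of the pool. For $k\ge1/\varepsilon$ and large pools, both numbers are optimal up to constants. This learner uses exhaustive search. We also give a polynomial-time learner, which builds no tree and uses $O(\varepsilon^{-4}\log(k/\varepsilon))$ source tasks and $O(k\varepsilon^{-2}\log^2(1/\varepsilon))$ target labels. Under the bipartite planted clique conjecture, no polynomial-time learner with comparable dependence on $k$ can lower the exponent 4.

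## 1 Introduction

Unlabeled data are plentiful and labels are expensive. One response is to exploit the structure of the data, so that a few labels determine many others. Another is to reuse labels collected for related tasks.

*Cluster-based active learning* takes the first route. Hierarchical Sampling for Active Learning (HSAL) [9] receives a cluster tree, searches for a pruning whose clusters are nearly pure, and gives each cluster its majority label. Its label cost is governed by the size $k$ of a good pruning rather than by the number of points.

Hierarchical Active Transfer Learning (HATL), due to Kale et al. [20], adds the second route. It rests on the premise that related domains *share cluster structure*, and it uses source labels to initialize the pruning. In both methods, however, the tree is an input. Labels never change it, and the guarantees are only as good as its prunings. This leaves a basic question about the premise. If tasks share a hierarchy that nobody knows, can we learn to exploit it, and from how many tasks?

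There are reasons to expect a discouraging answer. A pool of $N$ points has $2^{\Theta(N\log N)}$ trees. Labelings of $k$ clusters form a $k$-dimensional family, which fewer than $k$ tasks cannot span. Fitting the best tree is NP-hard even for $k=2$ [12].

In this paper, we show that a number of source tasks *logarithmic* in $k$ suffices, even in polynomial time. The target then needs nearly as few labels as it would, in the worst case, if the best tree were known. We assume that tasks are independent draws from one distribution over labelings of a common pool, and that source tasks are fully labeled. We use no features and make no assumption on noise, separation, or task diversity. The table lists the resources for expected error within $\varepsilon$ of the best tree.

| Result | Source tasks | Target labels |
|---|---|---|
| Polynomial time (Theorem 4.1) | $O(\varepsilon^{-4}\log(k/\varepsilon))$ | $O(k\varepsilon^{-2}\log^2(1/\varepsilon))$ |
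| Exhaustive search, outputs a tree (Theorem 4.2) | $O(\varepsilon^{-2}\log(k/\varepsilon))$ | $O(k\varepsilon^{-2})$ |
| Necessary on large pools (Theorem 5.1) | $\Omega(\varepsilon^{-2}\log k)$ | $\Omega(k\varepsilon^{-2})$ |

Theorem 5.2 shows that the gap between the exponents 2 and 4 is unavoidable if bipartite planted clique is hard.

Section 2 reviews related work, and Section 3 presents the two learners. We analyze them in Section 4, prove the lower bounds in Section 5, and conclude in Section 6.

## 2 Related Work

General theories of learning to learn [3, 22] bound the number of source tasks by the complexity of the family of representations. Counting all trees gives a bound of order $N\log N$. [26] learns a prior for active learning, but over a concept class that is given in advance. [2, 13] use labeled problems to select a clustering algorithm. They compete with a parametrized family of algorithms, whereas we compete with every tree.

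The closest results treat points and tasks as the rows and columns of a matrix. [14] learns a noise-free matrix with $k$ distinct rows using about $k$ mistakes per column and $\log k$ per row, when the learner chooses the order of entries. This is the noise-free ancestor of our bounds. [15] tolerates noise by keeping multiplicative weights on pairs of rows, an idea we reuse. [1] recovers rows to within a constant factor of the diameter of their community. These noise-tolerant guarantees do not converge to the error of the best clustering.

Convex relaxations based on the max norm or trace norm [17, 25] do give additive guarantees in polynomial time. However, a sign matrix with $k$ distinct rows can have max norm of order $\sqrt k$, so their bounds call for order $k$ labels per point. To our knowledge, no earlier polynomial-time method has additive excess error with $\log k$ labels per point, even for flat clusterings.

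[21] shows that a random projection to $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserves Euclidean $k$-means and $k$-medians costs. Our Lemma 4.4 has a similar form. It concerns sampled tasks, classification error, and hierarchies in which each task selects different clusters.

Several of our tools are borrowed:

- Replacing a tree by an ordering with a balanced tree on top follows [18], and penalties that shrink with depth follow [23].
- Our efficient learner is a form of online boosting [5]. Its step against its own sign comes from agnostic boosting [19]; see also [16].
- Our hardness proof follows reductions for sparse PCA [4, 7]. A related gap for Gaussian mixtures appears in [11].

The new ingredients are a boosting step that controls the residual on every clustering at once, and a recursion that makes uniform convergence over trees independent of their depth.

## 3 The Proposed Framework

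We fix notation in **Section 3.1** and relate prunings to orderings in **Section 3.2**. The learners appear in **Sections 3.3 and 3.4**.

**3.1 Notation:** Let $\mathcal X$ be a pool of $N$ points, and let $\mu(v)=|v|/N$ be the mass of $v\subseteq\mathcal X$. For functions on $\mathcal X$, put $\langle f,g\rangle=\frac1N\sum_x f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. A *task* is a function $f:\mathcal X\to\{\pm1\}$. The *label imputation error* of $y:\mathcal X\to\{\pm1\}$ is
$$\operatorname{err}(y,f)=\tfrac12\bigl(1-\langle y,f\rangle\bigr).$$

A cluster tree $T$ is a binary tree whose leaves are the points of $\mathcal X$. A *pruning* is a set of nodes whose clusters partition $\mathcal X$. Let $e_k(T,f)$ be the least error of a labeling that is constant on the clusters of some pruning with at most $k$ nodes. For a distribution $\pi$ over tasks, define
$$\mathrm{OPT}_k=\min_T\ \mathbb E_{f\sim\pi}\,e_k(T,f).$$

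The learner receives source tasks $f_1,\dots,f_m$, queries at most $n$ labels of a target task $f$, and outputs a labeling $\hat y$. All $m+1$ tasks are independent draws from $\pi$. The *excess error* is $\mathbb E\operatorname{err}(\hat y,f)-\mathrm{OPT}_k$.

**3.2 A Brief Review of Prunings and Orderings:** List the leaves of $T$ from left to right. Every cluster is then an interval, so a labeled pruning with at most $k$ nodes has fewer than $k$ sign changes.

Conversely, fix $k$ and an ordering $\omega$ of $\mathcal X$. At *level* $j\ge0$, assign the point in position $i$ to node number $\lceil ik2^j/N\rceil$. Level $j$ consists of $k2^j$ intervals, possibly empty, each with at most $\lceil N/(k2^j)\rceil$ points. Each node is the union of two children at the next level. We call this forest the *template* of $\omega$. Its shape and its node masses do not depend on $\omega$.

**3.3 Tree-Free Label Imputation:** Our efficient learner, TFLI, is summarized in **Algorithm 1**. It uses $n$ *anchor* points $z_1,\dots,z_n$ and $R$ layers. In layer $t$, each point $x$ holds a distribution $u_{t,x}$ over the anchors and a distribution $w_{t,x}$ over the pool.

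Given the anchor labels of a task $f$, the subroutine *Propagate* sets $p_1=0$ and computes, for $t=1,\dots,R$,
$$h_t(x)=\sum_{\ell=1}^n u_{t,x}(\ell)f(z_\ell)-\sum_{x'\in\mathcal X}w_{t,x}(x')\,p_t(x'),$$
$$y_t=\operatorname{sign}(p_t),\qquad p_{t+1}=\operatorname{clip}\bigl(p_t+\eta\,(h_t-\gamma y_t)\bigr).$$
Here $\operatorname{sign}(0)=+1$, and clip truncates each value to $[-1,1]$.

**Algorithm 1** Tree-Free Label Imputation (TFLI)

**Input:** Source tasks $f_1,\dots,f_m$; target label budget $n$; target label *oracle*

1. $\gamma\leftarrow\max\{((\ln n)/m)^{1/4},\,n^{-1/2}\}$, $\ \eta\leftarrow\gamma^2$, $\ R\leftarrow\lceil\gamma^{-4}\rceil$
2. Draw $z_1,\dots,z_n$ independently and uniformly from $\mathcal X$. Make every $u_{t,x}$ and $w_{t,x}$ uniform.
3. Draw $I$ uniformly from $\{1,\dots,m\}$.
4. **for** $i=1,\dots,I-1$ **do**
5. &emsp;Run *Propagate* on the anchor labels of $f_i$. Put $r_t=f_i-p_t$.
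6. &emsp;For all $t,x,\ell,x'$, multiply $u_{t,x}(\ell)$ by $e^{\eta r_t(x)f_i(z_\ell)}$ and $w_{t,x}(x')$ by $e^{-\eta r_t(x)p_t(x')}$. Renormalize.
7. **end for**
8. Query the target labels of the anchors and run *Propagate*.

**Output:** $\hat y=y_t$ for a uniformly random $t\in\{1,\dots,R\}$.

**Discussion.** Suppose that the residual $f-p_t$ has a large mean on some unknown cluster. That mean is approximately the average label of the cluster's anchors minus the average prediction on the cluster. This difference is one of the forms that $h_t$ can take. On **line 6**, each point learns to do as well as this choice, at a cost logarithmic in the number of clusters. The points never have to agree on a clustering, so no combinatorial search is needed.

Small residual means do not by themselves make the signs of $p_t$ accurate. The shrinkage term $-\gamma y_t$ supplies the missing inequality.

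**3.4 Hierarchy Selection from Source Tasks:** Our second learner, HSST, returns a tree. Let $\varepsilon=2^{-J}$ with $J\ge1$, and keep levels $0,\dots,J$ of the template. For a node $v$ at level $j$, define
$$s_f(v)=\frac1N\sum_{x\in v}f(x),\qquad c(v)=\frac1k\Bigl(2^{-j/4}+\frac1{J+1}\Bigr).$$

A *selection* $S$ is a set of nodes, none an ancestor of another. We extend $s_f$ and $c$ to selections by summation. Let $y_S$ be $+1$ on the nodes of $S$ and $-1$ elsewhere. Then
$$\operatorname{err}(y_S,f)=\tfrac12\bigl(1+s_f(\mathcal X)\bigr)-s_f(S).\tag{3.1}$$
Finally, put
$$U_\lambda(\omega,f)=\max_S\,[s_f(S)-\lambda c(S)]\in[0,1],\qquad \Lambda=\{0,\varepsilon,2\varepsilon,\dots,1\}.$$

**Algorithm 2** Hierarchy Selection from Source Tasks (HSST)

**Input:** Source tasks $f_1,\dots,f_m$; $k$; $\varepsilon$; target label *oracle*

1. Find an ordering $\hat\omega$ maximizing $\min_{\lambda\in\Lambda}\bigl[\frac1m\sum_iU_\lambda(\omega,f_i)+8\lambda\bigr]$.
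2. Let $\hat T$ be any cluster tree that contains all nonempty nodes of the template of $\hat\omega$.
3. Put $n=k/\varepsilon^2$. If $N\le n$, query every point and return $\hat T$ and $f$.
4. Query $n$ independent uniform points $z_\ell$. Put $\hat s(v)=\frac1n\sum_\ell f(z_\ell)\mathbb 1\{z_\ell\in v\}$.
5. Find a selection $\hat S$ in the template of $\hat\omega$ maximizing $\hat s(S)-\varepsilon c(S)$.

**Output:** The tree $\hat T$ and the labeling $\hat y=y_{\hat S}$.

Only **line 1** is computationally expensive. The tree is built without any target labels.

## 4 Theoretical Analysis

We first state the two main results. The standard facts used in their proofs are collected in **Appendix 7**.

**Theorem 4.1.** *Let $m\ge1$ and $n\ge2$. TFLI uses $O(m^2N(N+n))$ arithmetic operations. For every $\pi$ and every $k\le n$, it satisfies*
$$\mathbb E\operatorname{err}(\hat y,f)\le\mathrm{OPT}_k+2\Bigl(3+\log_2\frac nk\Bigr)\sqrt{\frac kn}+19\max\Bigl\{\Bigl(\frac{\ln n}m\Bigr)^{1/4},\frac1{\sqrt n}\Bigr\}.$$

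The first term is the error of the best tree. The second is the price of the target budget. Up to the logarithm, it would be paid even if that tree were known. The third is the price of not knowing the tree. The bound does not involve $N$ or the depth of the tree, and the algorithm is not given $k$.

**Theorem 4.2.** *Let $\varepsilon=2^{-J}$ with $J\ge1$, and let $m\ge\varepsilon^{-2}\ln(k/\varepsilon)$. For every $\pi$, HSST has the following properties.*

*(i) Each task can be assigned a random labeled pruning of $\hat T$ so that the expected size is at most $k+8kJ(J+1)$ and the expected error is at most $\mathrm{OPT}_k+O(\varepsilon)$.*

*(ii) It queries at most $k/\varepsilon^2$ target labels, and $\mathbb E\operatorname{err}(\hat y,f)\le\mathrm{OPT}_k+O(\varepsilon)$.*

*Expectations include the draw of the source tasks, and the constants are absolute.*

Part (i) says that the learned tree has small, accurate prunings, which is what HSAL and HATL need from their input. Solving Theorem 4.1 for $m$ and $n$, and rescaling $\varepsilon$ in Theorem 4.2, gives the first two rows of the table.

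**4.1 Proof of *Theorem 4.1*:** We may assume $\gamma\le1$, since the bound is otherwise trivial. Each task takes $O(RN(N+n))$ operations and $R=O(m)$, which gives the running time.

Fix *any* sequence of tasks $f_1,\dots,f_m$, and run lines 5 and 6 on all of them. Write $\mathbf E$ for expectation over the anchors, a uniform round $i\in\{1,\dots,m\}$, and a uniform layer $t\in\{1,\dots,R\}$. We write $f,p,h,y$ and $r=f-p$ for the quantities in that round and layer, computed before the round's update. Note that $|r|\le2$ and $|h|\le2$. Define
$$Q=\mathbf E\langle r,h\rangle.$$

For a partition $\Pi$ of $\mathcal X$, let $K_\Pi$ replace a function by its mean on each cell. This is an orthogonal projection. Write $K_j$ when the partition is level $j$ of a template.

The first lemma reduces prunings to flat partitions.

**Lemma 4.1.** *Let $a:\mathcal X\to\{\pm1\}$ have fewer than $k$ sign changes along $\omega$. Call a node mixed if $a$ is not constant on it. Level $j$ of the template has fewer than $k$ mixed nodes, of total mass at most $2^{1-j}$. Moreover, for every $J\ge0$ and every $r$ with $|r|\le2$,*
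$$\langle r,a\rangle\le\sum_{j=0}^J2^{1-j/2}\|K_jr\|+2^{2-J}.$$

*Proof.* Each mixed node contains a sign change. It also has at least two points, so $N/(k2^j)>1$ and its mass is at most $2/(k2^j)$. This proves the first claim.

On any node, the variance and the mean absolute deviation of $a$ are at most 1. Both vanish unless the node is mixed. Put $a_0=K_0a$ and $a_j=(K_j-K_{j-1})a$. Then $\|a_0\|\le1$, and for $j\ge1$,
$$\|a_j\|^2\le\|a-K_{j-1}a\|^2\le2^{2-j}.$$
Also $\langle r,a-K_Ja\rangle\le2\cdot2^{1-J}$. Since $\langle r,a_j\rangle=\langle K_jr,a_j\rangle$, the Cauchy–Schwarz inequality completes the proof. ∎

The next lemma shows that the single number $Q$ controls the residual on every partition.

**Lemma 4.2.** *Let $\Pi$ have at most $n$ cells and be chosen independently of the anchors. Then*
$$\mathbf E\|K_\Pi r\|^2\le2Q+12\gamma^2+4|\Pi|/n.$$

*Proof.* Fix the anchors, a layer $t$, and a point $x$ in cell $v$. Let $u^*$ be uniform on the anchors in $v$, or on all anchors if $v$ contains none. Let $w^*$ be uniform on $v$. Write $\hat Kf(x)$ for the $u^*$-average of the anchor labels.

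Line 6 runs two copies of exponential weights, with gains $r(x)f(z_\ell)$ and $-r(x)p(x')$ in $[-2,2]$. Their combined gain in a round is $r(x)h(x)$. The comparators $u^*$ and $w^*$ have combined gain $r(x)(\hat Kf-K_\Pi p)(x)$.

The relative entropy of $u^*$ to the uniform distribution is at most $\ln n$. That of $w^*$ is $\ln(1/\mu(v))$, whose average over $x$ is at most $\ln|\Pi|\le\ln n$. Applying Fact 7.1 and averaging gives
$$Q\ge\mathbf E\langle r,\hat Kf-K_\Pi p\rangle-2\Bigl(\frac{\ln n}{\eta m}+2\eta\Bigr)\ge\mathbf E\langle r,\hat Kf-K_\Pi p\rangle-6\gamma^2.$$

Put $e=\hat Kf-K_\Pi f$. This function is constant on cells, so
$$\langle r,\hat Kf-K_\Pi p\rangle=\|K_\Pi r\|^2+\langle K_\Pi r,e\rangle\ge\tfrac12\|K_\Pi r\|^2-\tfrac12\|e\|^2.$$

The error $e$ depends only on the task, the partition, and the anchors. Given that $v$ contains $n_v$ anchors, the mean square of $e$ on $v$ is at most $4/(n_v+1)$, including when $n_v=0$. Since $n_v$ is binomial, $\mathbb E[1/(n_v+1)]\le1/(n\mu(v))$. Hence $\mathbf E\|e\|^2\le4|\Pi|/n$, and the lemma follows. ∎

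The last lemma uses the fact that the squared residual cannot decrease indefinitely.

**Lemma 4.3.** $Q-\gamma\,\mathbf E\langle r,y\rangle\le5\gamma^2$.

*Proof.* Fix a round. Clipping does not increase the distance to $f$, and $|h_t-\gamma y_t|\le3$. Therefore
$$\|r_{t+1}\|^2\le\|r_t\|^2-2\eta\langle r_t,h_t-\gamma y_t\rangle+9\eta^2.$$
Sum over $t$ and use $\|r_1\|\le1$ to get
$$\frac1R\sum_t\langle r_t,h_t-\gamma y_t\rangle\le\frac1{2\eta R}+\frac{9\eta}2\le5\gamma^2.$$
Now average over rounds and anchors. ∎

We combine **Lemmas 4.1–4.3** to prove **Theorem 4.1**.

*Proof.* Put $D=2Q+16\gamma^2$. Lemma 4.2 with $\Pi=\{\mathcal X\}$, together with $1/n\le\gamma^2$, shows that $D\ge0$.

Fix a tree $T$ independently of the anchors, and use the template of its leaf ordering. In each round, let $a$ be a labeling that attains $e_k(T,f)$. Take $J=\lfloor\log_2(n/k)\rfloor$. For $j\le J$, Lemma 4.2 and Jensen's inequality give
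$$\mathbf E\|K_jr\|\le\sqrt D+2\sqrt{k2^j/n}.$$
Since $\sum_j2^{1-j/2}<7$ and $2^{2-J}\le8\sqrt{k/n}$, Lemma 4.1 yields
$$\mathbf E\langle r,a\rangle\le7\sqrt D+4(J+3)\sqrt{k/n}.$$
Lemma 4.3 can be rewritten as $-\mathbf E\langle r,y\rangle\le13\gamma-D/(2\gamma)$.

In the following chain, Step 1 uses $f=p+r$ and $\langle p,a-y\rangle\le0$, which holds because $y=\operatorname{sign}(p)$. Step 2 inserts the two bounds above. Step 3 maximizes over $D\ge0$.
$$\begin{aligned}
2\,\mathbf E[\operatorname{err}(y,f)-\operatorname{err}(a,f)]&\le\mathbf E\langle r,a\rangle-\mathbf E\langle r,y\rangle\\
&\le7\sqrt D-\frac D{2\gamma}+13\gamma+4(J+3)\sqrt{k/n}\\
&\le38\gamma+4(J+3)\sqrt{k/n}.
\end{aligned}$$
Thus, for every fixed sequence of tasks and every tree,
$$\mathbf E\operatorname{err}(y,f)\le\frac1m\sum_{i=1}^me_k(T,f_i)+2(J+3)\sqrt{k/n}+19\gamma.\tag{4.1}$$

Finally, draw the sequence from $\pi$ and let $T$ attain $\mathrm{OPT}_k$. In Algorithm 1, the target takes the place of $f_I$, which leaves the joint distribution unchanged. Taking expectations in (4.1) proves the theorem. ∎

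**4.2 Proof of *Theorem 4.2*:** The main step is uniform convergence over all $N!$ orderings. A direct analysis of prunings would pay for each point once at every depth. Selections avoid this, because their optimal value obeys a recursion in which each bottom node appears exactly once.

**Lemma 4.4.** *Let*
$$\Delta=\max_{\omega,\ \lambda\in\Lambda}\Bigl|\frac1m\sum_iU_\lambda(\omega,f_i)-\mathbb E_fU_\lambda(\omega,f)\Bigr|.$$
*Then*
$$\mathbb E\Delta\le2\sqrt{\frac{2\ln(k/\varepsilon)}m}+\sqrt{\frac{\ln(2|\Lambda|)}{2m}}.$$

*Proof.* Fix $\lambda$ and the source tasks. For a function $F(\omega,f)$, define
$$\mathcal R(F)=\mathbb E_\sigma\max_\omega\frac1m\sum_i\sigma_iF(\omega,f_i),$$
where the $\sigma_i$ are independent uniform signs.

Let $U_v$ be the best value of $s_f(S)-\lambda c(S)$ over selections in the subtree of $v$. Put $W_v=U_v-s_f(v)$. Such a selection either equals $\{v\}$ or lies below $v$. Since $s_f$ is additive over children,
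$$W_v=\begin{cases}\max\{-\lambda c(v),\ W_{v_1}+W_{v_2}\}&\text{if $v$ has children $v_1,v_2$},\\ \max\{-\lambda c(v),\ -s_f(v)\}&\text{if $v$ is at level $J$}.\end{cases}$$
The map $z\mapsto\max\{-\lambda c(v),z\}$ is 1-Lipschitz and does not depend on $\omega$.

Now $U_\lambda$ is the sum of $W_v$ over level 0, plus the term $s_f(\mathcal X)$, which does not depend on $\omega$. Subadditivity and contraction (Fact 7.2), applied down the forest, give
$$\mathcal R(U_\lambda)\le\sum_{v\text{ at level }J}\mathcal R(-s_f(v)).$$

Put $Z(x)=-\frac1m\sum_i\sigma_if_i(x)$, so that $\mathbb E_\sigma e^{tZ(x)}\le e^{t^2/(2m)}$. For any set $A$ of mass $\mu(v)>0$ and any $t>0$, Jensen's inequality gives
$$\exp\Bigl(\frac t{|A|}\sum_{x\in A}Z(x)\Bigr)\le\frac1{\mu(v)N}\sum_{x\in\mathcal X}e^{tZ(x)}.$$
The right side does not depend on $A$. Taking logarithms and expectations, and optimizing $t$, yields
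$$\mathcal R(-s_f(v))\le\mu(v)\sqrt{2\ln(1/\mu(v))/m}.$$
Level $J$ has $k/\varepsilon$ nodes, whose masses sum to 1. By concavity,
$$\mathcal R(U_\lambda)\le\sqrt{2\ln(k/\varepsilon)/m}.$$

The quantity $\Delta$ is the largest of $2|\Lambda|$ one-sided deviations. By symmetrization, each has mean at most $2\sqrt{2\ln(k/\varepsilon)/m}$. Each changes by at most $1/m$ when one task is replaced. The last part of Fact 7.2 finishes the proof. ∎

We now prove **Theorem 4.2**.

*Proof.* Let $V(\omega)$ be the largest value of $\mathbb E\,s_f(S_f)$ over randomized rules $f\mapsto S_f$ with $\mathbb E\,c(S_f)\le8$. By Lagrangian duality,
$$V(\omega)=\min_{\lambda\ge0}\bigl[\mathbb E_fU_\lambda(\omega,f)+8\lambda\bigr].$$
The minimum is attained at some $\lambda\le1/8$, and $U_\lambda$ is nonincreasing in $\lambda$. Restricting $\lambda$ to $\Lambda$ therefore raises the minimum by at most $8\varepsilon$. It follows that, for every ordering $\omega^*$,
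$$V(\hat\omega)\ge V(\omega^*)-2\Delta-8\varepsilon.\tag{4.2}$$

Let $\omega^*$ be the leaf ordering of an optimal tree, and let $a$ be that tree's optimal labeling for $f$. Select the maximal nonempty template nodes on which $a\equiv+1$. At most $k$ lie at level 0. Every other selected node has a mixed parent, and each mixed parent has at most one selected child. By Lemma 4.1, at most $k$ nodes are selected at each level, so
$$c(S)\le\sum_{j\ge0}2^{-j/4}+1<8.$$
Moreover, $y_S$ agrees with $a$ outside the mixed nodes of level $J$, whose mass is at most $2\varepsilon$.

By (3.1) and (4.2), the template of $\hat\omega$ therefore admits a rule $S_f$ with
$$\mathbb E\,c(S_f)\le8,\qquad\mathbb E\operatorname{err}(y_{S_f},f)\le\mathrm{OPT}_k+10\varepsilon+2\,\mathbb E\Delta.\tag{4.3}$$
Lemma 4.4 gives $\mathbb E\Delta=O(\varepsilon)$.

For (i), start from level 0 and split every proper template ancestor of a node of $S_f$. The resulting pruning represents $y_{S_f}$ and has at most $k+J|S_f|$ nodes. Since $|S_f|\le k(J+1)c(S_f)$, the size bound follows.

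For (ii), we may assume $N>n$. Put
$$\Xi=\sum_v\bigl(|\hat s(v)-s_f(v)|-\varepsilon c(v)\bigr)_+.$$
By the choice of $\hat S$,
$$\begin{aligned}
s_f(\hat S)&\ge\hat s(\hat S)-\varepsilon c(\hat S)-\Xi\\
&\ge\hat s(S_f)-\varepsilon c(S_f)-\Xi\\
&\ge s_f(S_f)-2\varepsilon c(S_f)-2\Xi.
\end{aligned}$$
In view of (3.1) and (4.3), it remains to show that $\mathbb E\Xi=O(\varepsilon)$.

A node at level $j$ has mass at most $\mu_j=2^{1-j}/k$, and $n\mu_j\ge1$. Its estimation error is an average of $n$ independent centered variables, each bounded by 2 and of variance at most $\mu_j$. Its fourth moment is thus at most
$$\frac{3\mu_j^2}{n^2}+\frac{4\mu_j}{n^3}\le\frac{7\mu_j^2}{n^2}.$$
Using $(|z|-b)_+\le z^4/b^3$, $c(v)\ge2^{-j/4}/k$, and $n=k/\varepsilon^2$, we conclude that
$$\mathbb E\Xi\le\sum_jk2^j\cdot\frac{7\mu_j^2/n^2}{(\varepsilon2^{-j/4}/k)^3}=28\,\varepsilon\sum_j2^{-j/4}=O(\varepsilon).\qquad∎$$

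**4.3 Discussion of Theorems 4.1 and 4.2:** The proofs give several further guarantees.

*Tasks need not be random.* Inequality (4.1) holds for every sequence fixed in advance. If each task is revealed after it is imputed, TFLI competes on average with the best tree in hindsight.

*Source labels need not be free.* Given any $M$ tasks, let $\pi$ be uniform on them and query $m$ random tasks in full. TFLI then imputes all $M$ tasks with average excess error $\varepsilon$, using
$$O\bigl(N\varepsilon^{-4}\log(k/\varepsilon)+Mk\varepsilon^{-2}\log^2(1/\varepsilon)\bigr)$$
queries in total.

*Domains may have different marginals.* Suppose each domain weights the pool by its own density $\nu\le B$, known at labeled points. The analysis of TFLI uses only $|f|\le1$. Running it on $\nu f/B$ therefore bounds the weighted excess error by $B$ times the excess error in Theorem 4.1.

*Negative transfer can be screened out.* With $O(\varepsilon^{-2})$ further random target labels, one can choose between $\hat y$ and any other imputation, such as that of HSAL. The choice loses at most $\varepsilon$ in expectation against the better of the two.

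## 5 Tightness Results

We now examine how far these bounds can be improved. Both results allow adaptive target queries and arbitrary output labelings.

**5.1 Statistical limits:** Neither resource can substitute for the other.

**Theorem 5.1.** *Let $k\ge2$, $\varepsilon\le1/100$, and $N\ge\max\{k,3n/\varepsilon\}$. A learner with excess error at most $\varepsilon$ for every $\pi$ must have both*
$$m\ge10^{-4}\varepsilon^{-2}\ln k\qquad\text{and}\qquad n\ge10^{-4}\varepsilon^{-2}k.$$

*Proof.* Put $\beta=50\varepsilon$. Give each point an independent uniform cluster $\chi(x)\in\{1,\dots,k\}$, shared by all tasks. A task draws uniform signs $\theta(1),\dots,\theta(k)$, and then independent labels with $\mathbb Ef(x)=\beta\theta(\chi(x))$. For each $\chi$, this defines a distribution $\pi$ with $\mathrm{OPT}_k\le(1-\beta)/2$.

Excess error $\varepsilon$ thus requires $\mathbb E\langle\hat y,f\rangle\ge0.96\beta$. Queried points contribute at most $n/N\le\beta/150$. We show that, if either bound fails, unqueried points contribute at most $0.95\beta$ on average over $\chi$. This is a contradiction.

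*Too few source tasks.* Here $m\beta^2<0.4\ln k$. Fix $x$. Reveal the signs $\theta$ of all tasks, the learner's random bits, and all labels except the target label of $x$. This information determines $\hat y(x)\mathbb 1\{x\text{ is not queried}\}$.

The posterior $q$ of $\chi(x)$ depends only on the source signs and the source labels of $x$. These carry at most $m\beta^2$ nats about $\chi(x)$. By Fano's inequality, guessing $\chi(x)$ with probability $0.9$ requires at least $0.9\ln k-0.326\ge0.4\ln k$ nats. Hence $\mathbb E\max_jq_j<0.9$.

The target signs are independent of $q$. The contribution of $x$ is therefore at most
$$\beta\,\mathbb E\Bigl|\sum_jq_j\theta(j)\Bigr|\le\beta\Bigl(\mathbb E\sum_jq_j^2\Bigr)^{1/2}\le\beta\sqrt{0.9}<0.95\beta.$$

*Too few target labels.* Here $n\beta^2<0.3k$. Reveal $\chi$, after which the source tasks are independent of the target. Let cluster $j$ have mass $\mu_j$ and receive $n_j$ queries in expectation.

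One label from that cluster contributes at most $3\beta^2$ to the relative entropy between the cases $\theta(j)=\pm1$. By the chain rule and Pinsker's inequality, applied in both directions, the two laws of the transcript are within total variation $\sqrt{1.5\beta^2n_j}$. So the unqueried points contribute at most
$$\beta\sum_j\mu_j\sqrt{1.5\beta^2n_j}\le\beta\Bigl(1.5\beta^2n\sum_j\mu_j^2\Bigr)^{1/2}.$$
Since $\mathbb E\sum_j\mu_j^2\le2/k$, the average over $\chi$ is less than $\beta\sqrt{0.9}$. ∎

The second argument applies even when the clusters are known. Thus Theorem 4.2 uses the same order of target labels as a learner that is handed the best tree.

**5.2 Computational limits:** We use the following form of the bipartite planted clique conjecture [6].

**Hypothesis (BPC).** *Let $N_0$ and $M$ be polynomially related, with $d=o(\sqrt{N_0})$ and $\kappa=o(\sqrt M)$. Consider a uniform $N_0\times M$ bit matrix, and the same matrix with a uniformly chosen $d\times\kappa$ submatrix set to one. No randomized polynomial-time algorithm distinguishes them with advantage bounded away from zero.*

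**Theorem 5.2.** *Assume BPC, and fix $\alpha\in(0,1)$ and an integer $C\ge1$. No learner running in time polynomial in $N$ and $1/\varepsilon$ achieves excess error $\varepsilon$ for all $N,k,\varepsilon,\pi$ with*
$$m=O\bigl(\varepsilon^{-4+\alpha}\log^C(k/\varepsilon)\bigr),\qquad n=O\bigl(k\,\varepsilon^{-C}\log^C(k/\varepsilon)\bigr).$$

One planted cluster is too small to affect the imputation error. We therefore hide it among many synthetic clusters, so that a successful learner must treat it like the others. The first step below uses the rejection sampling and random rotation techniques of [7].

*Proof.* Suppose that such a learner exists. Set
$$d=M^{C+1},\quad N_0=d^3,\quad\kappa=\lfloor M^{1/2-\alpha/8}\rfloor,\quad\tau=1/\ln M,\quad\rho=\tau\sqrt{\kappa/M}.$$
Put $\beta=\frac2\pi\arctan\rho$, $\varepsilon=\beta/16$, $k=d^2+1$, and $m_1=\lceil\beta^{-2}\ln^2M\rceil$. Then $\varepsilon=M^{-1/4-\alpha/16+o(1)}$. Consequently $m\le M^{1-\alpha^2/16+o(1)}$ and $m+m_1=o(M)$. As usual, Gaussian sampling is carried out to sufficient polynomial precision.

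*Step 1: From bits to independent columns.* Let $\phi_b$ be the density of $\mathcal N(b,1)$. Replace each one in the input by a draw from $\phi_\tau$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\tau)_+$, obtained by rejection sampling.

The function $2\phi_0-\phi_\tau$ integrates to 1 and is negative only beyond $(\ln2)/\tau$. Its negative part therefore has mass $e^{-\Omega(\ln^2M)}$. So a fair bit becomes a standard Gaussian, up to that total variation error.

Multiply the matrix on the right by a uniformly random orthogonal matrix, and keep the first $m+m_1$ columns. The noise remains standard Gaussian. In the planted case, the planted rows $A$ share a mean vector that was uniform on the sphere of radius $\tau\sqrt\kappa$ before truncation. By Fact 7.3, up to total variation $o(1)$, the entries are
$$\theta_i\mathbb 1\{x\in A\}+g_{x,i},$$
with independent $\theta_i\sim\mathcal N(0,\rho^2)$ and $g_{x,i}\sim\mathcal N(0,1)$. In the unplanted case, they are just $g_{x,i}$. We analyze these ideal distributions.

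*Step 2: Building tasks.* Append $d^2-1$ synthetic clusters of $d$ rows each. Generate each one like $A$, with its own independent means. Shuffle all rows and take signs. The columns are now independent draws of tasks on a pool of $N=2d^3-d$ points.

Use the first $m$ columns as source tasks. Run the learner afresh on each of the other $m_1$ columns as a target, and record
$$Z_x=\hat y(x)f(x)\,\mathbb 1\{x\text{ is not queried}\}.$$
Let $b_x$ be the expectation of $Z_x$ given the clusters and the source tasks. Declare "planted" if the average of $Z_x$ over the $m_1$ runs exceeds $\beta/16$ for some original row $x$.

*Step 3: Analysis.* By Hoeffding's inequality, with probability $1-o(1)$ all these averages are within $\beta/32$ of $b_x$.

If $x$ lies in no cluster, its label is an independent fair sign, so $b_x=0$. In the unplanted case this holds for every original row. The test then accepts with probability $o(1)$.

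In the planted case, at least half the pool lies in the $d^2$ clusters. At a clustered point, $\operatorname{sign}(\theta_i)$ has expected correlation $\beta$ with the label. No prediction made without querying that point does better, so $b_x\le\beta$.

The clusters and the remaining points form a pruning with $k$ nodes in some tree. The learner must therefore achieve
$$\mathbb E\langle\hat y,f\rangle\ge\beta/2-2\varepsilon=3\beta/8.$$
Queried points contribute at most $n/N=o(\beta)$. For large $M$, the average of $b_x$ over clustered points thus has expectation at least $\beta/4$.

After shuffling, the $d^2$ clusters are exchangeable. Hence the average of $b_x$ over $A$ also has expectation at least $\beta/4$. It is at most $\beta$, so it is at least $\beta/8$ with probability at least $1/7$. The test has advantage at least $1/7-o(1)$, contradicting BPC. ∎

## 6 Discussion and Conclusion

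We have shown that shared cluster structure need not be supplied in advance. For independent tasks on a common pool, logarithmically many fully labeled source tasks let a learner compete with the best of all cluster trees. For $k\ge1/\varepsilon$ and large pools, the requirements are $\Theta(\varepsilon^{-2}\log k)$ source tasks and $\Theta(k\varepsilon^{-2})$ target labels. In polynomial time, the dependence on $k$ is unchanged. The accuracy exponent for source tasks rises to 4, and under BPC this rise cannot be avoided.

Some gaps remain. For $k$ much smaller than $1/\varepsilon$, our bounds on source tasks differ by the ratio of $\log(k/\varepsilon)$ to $\log k$. The efficient learner also spends an extra factor $\log^2(1/\varepsilon)$ in target labels. We have run no experiments and have not optimized constants.

Both learners query random target points, and Theorem 5.1 shows that adaptive queries cannot improve the worst-case order. They may still help when $\mathrm{OPT}_k$ is small. Determining the joint cost in source tasks and adaptive queries in that regime is the natural next question.

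## 7 Appendix

We state the standard results in the forms used above.

**Fact 7.1 (Exponential weights [8]).** Let $G_1,\dots,G_m$ be arbitrary vectors with entries in $[-2,2]$. Let $w_1$ be uniform, and let $w_{i+1}(\ell)\propto w_i(\ell)e^{\eta G_i(\ell)}$. For every distribution $q$,
$$\sum_iw_i\cdot G_i\ge\sum_iq\cdot G_i-\frac{\mathrm{KL}(q\,\|\,w_1)}\eta-2\eta m.$$

**Fact 7.2 (Rademacher averages [24, Chapter 26]).** Define $\mathcal R$ without absolute values, as in Lemma 4.4.

- *Subadditivity:* $\mathcal R(F+G)\le\mathcal R(F)+\mathcal R(G)$.
- *Contraction:* $\mathcal R(\psi\circ F)\le\mathcal R(F)$ for every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$.
- *Symmetrization:* For an independent, identically distributed sample, each one-sided uniform deviation of empirical means from their expectations has mean at most $2\,\mathbb E\mathcal R(F)$.
- *Bounded differences:* Suppose each of $L$ functions of $m$ independent variables changes by at most $1/m$ when one variable is replaced. Then the expectation of their maximum exceeds the largest of their expectations by at most $\sqrt{(\ln L)/(2m)}$.

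**Fact 7.3 (Coordinates of a sphere [10]).** Draw a uniform point on the sphere of radius $\sqrt M$ in $\mathbb R^M$. For $1\le\ell\le M-4$, its first $\ell$ coordinates are within total variation $2(\ell+3)/(M-\ell-3)$ of $\ell$ independent standard Gaussians.
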